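# Bilinear matrix inequalities with one scalar parameter and the geometry of their feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplest Bilinear Matrix Inequality (BMI) beyond a linear one asks for a scalar $t$ and a vector $x$ that make $\sum_i x_i(A_i+tB_i)$ positive definite. We ask into how many intervals the set of admissible $t$ can break. For $p\times p$ matrices, we show that the maximum lies between $2^{p^{2-o(1)}}$ and $2^{O(p^2)}$. The solution set of any BMI of order $p$, in any number of variables, has at most $2^{O(p^2)}$ components. Every union of $K$ disjoint bounded open intervals occurs with $p=O(K^{1/4})$, which is best possible for almost all endpoints. For rational data, the one-parameter problem can be decided in time $2^{O(p^2)}$ times a polynomial in the input length; under the Exponential Time Hypothesis, the exponent 2 cannot be lowered. The lower bounds on the number of intervals and on the running time come from a semi-definite program of order $p$ that performs $p^{2-o(1)}$ successive multiplications exactly.

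*Keywords:* Bilinear matrix inequalities; Parametric semi-definite programming; Connected components; Progression-free sets

## 1. Introduction

Let $H_{ij}$ ($1\le i\le n$, $1\le j\le m$) be real symmetric matrices of order $p$. The associated Bilinear Matrix Inequality (BMI) is

$$H(x,y):=\sum_{i=1}^n\sum_{j=1}^m x_iy_jH_{ij}\succ0. \tag{1}$$

Deciding whether (1) has a solution is NP-hard [21]. Mesbahi and Papavassilopoulos [10] asked for its geometry and for its efficiently solvable instances. Their approach is to locate $y$ first, since a Linear Matrix Inequality (LMI) in $x$ is all that remains afterwards [10, Remark 3].

This suggests examining the first case in which there is something to locate. When $m=2$, we can take $y=(1,t)$, and (1) becomes a search along a line for a point of

$$T(H)=\Big\{t\in\mathbb R \;\Big|\; \sum_i x_i(H_{i1}+tH_{i2})\succ0\ \text{ for some }x\Big\}. \tag{2}$$

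The set (2) is a finite union of open intervals. We consider three questions about it:

1. What is the largest number $\beta(p)$ of these intervals?
2. How large must $p$ be if the intervals are prescribed?
3. Is the search along a line easier than solving a general BMI of the same order?

For the first question we prove that $\log\beta(p)=p^{2-o(1)}$ (Theorem 9). No BMI of order $p$ has more than $2^{O(p^2)}$ components, so a single parameter already produces the largest possible exponent. For the second, $p=\Theta(K^{1/4})$ is the exact order for $K$ generic bounded intervals (Theorem 11). For the third, under the Exponential Time Hypothesis (ETH), the best exponent of $p$ is again 2 (Theorem 12).

Exponential behavior is known in related problems. Murty [12] constructed parametric linear programs with exponentially many breakpoints. Feng and Lavaei [6] found exponentially many components among decentralized controllers with many free gains. The work closest to ours is that of Tarasov and Vyalyi [20], who reduce the comparison of numbers given by arithmetic circuits to semi-definite feasibility.

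The constructions of [12,20] spend a block of bounded size on each step. A BMI made of such blocks has only $2^{O(p)}$ components (Proposition 3), and we know of no earlier lower bound for $\beta(p)$ beyond that order. The algebraic degree of a Semi-Definite Program (SDP) can be much larger [13], but it counts complex critical points, whereas (2) is governed by real optimal ones. As for upper bounds, the general theory of quadratic maps [1,7] gives $(n+m)^{O(p^2)}$. For intersections of arbitrary real quadrics, a dependence on the number of variables is unavoidable [4].

Our main tool is an SDP in which the *off-diagonal* entries perform the multiplications. Minimizing the trace of a matrix $W\succeq Y'Y$ tends to force $W=Y'Y$. We feed entries of $W$ back into $Y$ at rapidly decreasing scales, and show that equality still holds exactly at the optimum. The products are kept from interfering with one another by the construction of Ruzsa and Szemerédi [18], based on the sets of Behrend [2]. Progression-free sets serve a similar purpose in fast matrix multiplication [3]. Finally we couple the SDP with its dual, as is customary in bilevel programming [5].

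Section 2 contains the definitions and the results that we quote. Section 3 gives the upper bounds, then the construction, and then the answers to the three questions. Section 4 describes the gap that remains.

## 2. Preliminaries

### 2.1. Parameter sets and straight-line programs

Let $\Sigma(H)\subseteq\mathbb R^n\times\mathbb R^m$ be the solution set of (1). For $m=k+1$, the *parameter set* $T(H)$ consists of those $t\in\mathbb R^k$ for which $H(x,(1,t))\succ0$ has a solution $x$. The set $\Sigma(H)$ is open, and it is invariant under $(x,y)\mapsto(x/\alpha,\alpha y)$ for $\alpha\ne0$. Hence (1) is solvable if and only if $T(H)\neq\emptyset$.

It is convenient to allow constant and linear terms.

**Lemma 1.** *Let $\Phi(\xi,t)$ be a symmetric matrix of order $p$ that is affine in $\xi$ for fixed $t$, and affine in $t\in\mathbb R^k$ for fixed $\xi$. Suppose that one diagonal entry is identically 1. Then $\{t\mid \Phi(\xi,t)\succ0\text{ for some }\xi\}$ is the parameter set of a BMI of order $p$ with $m=k+1$.*

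**Proof.** Write $x=(x_1,\hat x)$ and $y=(y_1,\hat y)$. The expression $x_1y_1\Phi(\hat x/x_1,\hat y/y_1)$ extends to a bilinear map $H$. One diagonal entry of $H$ is $x_1y_1$. Thus $H(x,y)\succ0$ if and only if $x_1y_1>0$ and $\Phi(\hat x/x_1,\hat y/y_1)\succ0$. □

Appending diagonal entries equal to 1 increases the order without changing the parameter set.

A *straight-line program* with $G$ multiplications and input $t\in\mathbb R^k$ is a sequence

$$v_g=a_g(t,v_1,\dots,v_{g-1})\,b_g(t,v_1,\dots,v_{g-1})\qquad(g=1,\dots,G), \tag{3}$$

together with an output $\phi(t,v)$. All of $a_g$, $b_g$ and $\phi$ are affine functions. The output is a polynomial in $t$, which the program is said to *compute*.

### 2.2. Some known results

We use the following facts.

- (Behrend [2].) There is a constant $c_0$ such that, for each $r\ge2$, one can construct in time polynomial in $r$ a set $B_r\subseteq\{1,\dots,r\}$ with $|B_r|\ge re^{-c_0\sqrt{\log r}}$ that is *progression-free*: the equation $d_1+d_3=2d_2$ in $B_r$ implies $d_1=d_2=d_3$.
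- (Milnor [11].) A subset of $\mathbb R^v$ defined by equations of degree at most two has at most $2\cdot3^{v-1}$ connected components.
- (Strong duality [22].) If a strictly feasible SDP has a finite optimal value, then its dual attains the same value.
- (Renegar [17].) Whether a rational polynomial of degree four in $v$ variables has a real zero can be decided in time $2^{O(v)}$ times a polynomial in the input length.
- (Impagliazzo, Paturi and Zane [8].) The ETH implies that 3-SAT with $v$ variables and $c$ clauses cannot be decided in time $2^{o(v+c)}$.

### 2.3. Notation

| Symbol | Meaning |
|---|---|
| $A'$ | The transpose of $A$. |
| $A\bullet B$, $\lVert A\rVert$ | $\operatorname{tr}AB'$, and the corresponding (Frobenius) norm. |
| $\mathbb S^p$ | The real symmetric matrices of order $p$. |
| $N$ | The dimension $p(p+1)/2$ of $\mathbb S^p$. |
| $[r]$ | The set $\{1,\dots,r\}$. |
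| $A_e$ | The entry of $A$ in position $e=(i,j)$. |
| $H^J$ | The BMI obtained from $H$ by setting $x_i=0$ for $i\notin J$. |

## 3. The parameter set of a BMI

We begin with the upper bounds, which are elementary. We then show how to represent the set where a polynomial is positive by a small BMI, and apply this representation three times.

### 3.1. Removing variables

**Lemma 2.** *Choose $y^*$ so that the span of the matrices $\sum_jy^*_jH_{ij}$ ($i\in[n]$) has the largest possible dimension. Let $J\subseteq[n]$ index a basis among these matrices, so that $|J|\le N$. Then every component of $\Sigma(H)$ contains a point with $x$ supported on $J$. If $m=2$, then $T(H^J)\subseteq T(H)$, and the two sets differ in finitely many points.*

**Proof.** We may assume that $H\neq0$. Consider the $N\times n$ matrix of the linear map $x\mapsto H(x,y)$. Some maximal minor $\Delta(y)$ of its columns $J$ is nonzero at $y^*$. Whenever $\Delta(y)\ne0$, these columns span the whole column space, by the maximality of the rank.

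A component of $\Sigma(H)$ is open, so it contains a point $(x,y)$ with $\Delta(y)\ne0$. There is an $\tilde x$ supported on $J$ with $H(\tilde x,y)=H(x,y)$. The segment from $(x,y)$ to $(\tilde x,y)$ lies in $\Sigma(H)$, which proves the first claim. For $m=2$, the polynomial $\Delta(1,t)$ is nonzero because $\Delta$ is homogeneous, and the two parameter sets agree off its zeros. □

**Proposition 3.** *For all $n$ and $m$, the set $\Sigma(H)$ has at most $2\cdot3^{3N-1}$ components. If $m=2$, then $T(H)$ has at most $2\cdot3^{2N}$ components. If the $H_{ij}$ have a common block-diagonal form with blocks of order at most $b$, then $N$ can be replaced by $p(b+1)/2$ in both bounds.*

**Proof.** Apply Lemma 2 to $x$, and then with the roles of $x$ and $y$ exchanged. Neither step decreases the number of components, so we may assume $n,m\le N$. Consider the equation

$$H(x,y)=I+RR',\qquad R\text{ lower triangular}. \tag{4}$$

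Its solution set projects onto $\{(x,y)\mid H(x,y)\succeq I\}$. This set lies in $\Sigma(H)$ and, by scaling $x$, meets every component. Since (4) is quadratic in at most $3N$ variables, Milnor's bound gives the first claim.

For $m=2$, use (4) with $H^J$ in place of $H$ and with $y=(1,t)$. There are at most $2N+1$ variables, and the projection to the $t$-axis is $T(H^J)$. Every component of $T(H)$ contains a component of $T(H^J)$.

In the block-diagonal case, the matrices $H(x,y)$ lie in a space of dimension at most $p(b+1)/2$, and $R$ can be taken block diagonal. □

With many parameters, it is easy to obtain $2^N$ components. Take a basis $C_1,\dots,C_N$ of $\mathbb S^p$ whose dual basis consists of positive definite matrices. Then $\sum_ix_iy_iC_i\succ0$ forces $x_iy_i>0$ for all $i$, and every sign pattern of $y$ occurs. The difficulty is to come close to this number with $m=2$.

### 3.2. Layered programs

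The next definition describes a computation whose operands are stored in one matrix $Y$ and whose results are read from $Y'Y$.

**Definition 4.** A *layered program* of shape $(\mu,\nu)$, where $\mu\ge1$ and $\nu\ge2$, with input $t\in\mathbb R^k$, consists of:

1. pairwise disjoint sets $D_1,\dots,D_L\subseteq[\mu]\times[\nu]$;
2. pairwise disjoint sets $E_1,\dots,E_L$ of pairs $(i,j)$ with $1\le i<j\le\nu$, and a variable $u_e$ for each pair $e$ in their union $E$;
3. $\mu\times\nu$ matrices $Y_\ell(t,u)$, $\ell\in[L]$, where $Y_\ell$ vanishes outside $D_\ell$ and is an affine function of $t$ and of the $u_e$ with $e\in E_1\cup\dots\cup E_{\ell-1}$;
4. an affine function $\phi(t,u)$.

We require the *separation condition*

$$(i,j)\in E_\ell,\quad (h,i)\in D_{\ell_1},\quad (h,j)\in D_{\ell_2}\quad\Longrightarrow\quad \ell_1=\ell_2=\ell. \tag{5}$$

The equations $u_e=(Y_\ell'Y_\ell)_e$, for $e\in E_\ell$, can be solved one layer at a time. They have a unique solution $\bar u(t)$, and the program *computes* the polynomial $f(t)=\phi(t,\bar u(t))$.

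Call $M\ge1$ a *bound* for the program if, for all $\ell$, all $e$ and all $t\in[-1,1]^k$,

$$\|Y_\ell(t,\bar u(t))\|\le M,\qquad \|\partial_eY_\ell\|\le M,\qquad |\partial_e\phi|\le M,$$

where $\partial_e=\partial/\partial u_e$. Every program has a bound, by compactness.

Condition (5) holds automatically if different layers use different rows and columns. Many more layers fit if they share them.

**Lemma 5.** *If $f$ is computed by a straight-line program with $G\le r|B_r|$ multiplications, then it is computed by a layered program of shape $(r,5r)$ with $G$ layers.*

**Proof.** Choose distinct pairs $(h_g,d_g)\in[r]\times B_r$ for $g\in[G]$, and put

$$i_g=h_g+d_g,\qquad j_g=2r+h_g+2d_g.$$

Thus $i_g\le2r<j_g\le5r$. Let $D_g=\{(h_g,i_g),(h_g,j_g)\}$ and $E_g=\{(i_g,j_g)\}$. Any two of the numbers $h_g,i_g,j_g$ determine $(h_g,d_g)$. Hence the sets $D_g$ are pairwise disjoint, and so are the sets $E_g$.

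Identify $v_g$ in (3) with $u_{(i_g,j_g)}$. Let $Y_g$ have the entry $a_g$ at $(h_g,i_g)$ and the entry $b_g$ at $(h_g,j_g)$. Then $(Y_g'Y_g)_{(i_g,j_g)}=a_gb_g$, so the two programs compute the same polynomial.

To verify (5), suppose that $(h,i_g)\in D_{g_1}$ and $(h,j_g)\in D_{g_2}$. Then $h_{g_1}=h_{g_2}=h$, and

$$i_g=h+d_{g_1},\qquad j_g=2r+h+2d_{g_2}.$$

Subtracting gives $d_g=2d_{g_2}-d_{g_1}$. Since $B_r$ is progression-free, $d_g=d_{g_1}=d_{g_2}$. It follows that $h_g=h$, and therefore $g=g_1=g_2$. □

### 3.3. An SDP that runs a layered program

Fix a layered program with bound $M$, and set

$$\varepsilon=\frac1{2M\nu},\qquad \delta=\varepsilon^{2L+2}.$$

For $W\in\mathbb S^\nu$, define $u_e(W)=\varepsilon^{-2\ell}W_e$ for $e\in E_\ell$, and

$$Y(t,W)=\sum_{\ell=1}^L\varepsilon^\ell\,Y_\ell(t,u(W)),\qquad F(t,W)=\begin{pmatrix}I&Y(t,W)\\Y(t,W)'&W\end{pmatrix}. \tag{6}$$

The matrix $F$ has order $\mu+\nu$ and is jointly affine in $(t,W)$.

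The disjointness of the sets $D_\ell$ and condition (5) give two identities. For any $u$, the matrix $Y=\sum_\ell\varepsilon^\ell Y_\ell(t,u)$ satisfies

$$\|Y\|^2=\sum_\ell\varepsilon^{2\ell}\|Y_\ell\|^2,\qquad (Y'Y)_e=\varepsilon^{2\ell}(Y_\ell'Y_\ell)_e\quad(e\in E_\ell). \tag{7}$$

Write $\bar Y_\ell=Y_\ell(t,\bar u(t))$ and $\gamma(t)=\sum_\ell\varepsilon^{2\ell}\|\bar Y_\ell\|^2$.

**Proposition 6.** *For $t\in[-1,1]^k$ and $0\le\sigma\le\delta$,*

$$\min\{\operatorname{tr}W-\sigma\phi(t,u(W))\mid F(t,W)\succeq0\}=\gamma(t)-\sigma f(t). \tag{8}$$

**Proof.** Fix $t$. Let $\bar Y=\sum_\ell\varepsilon^\ell\bar Y_\ell$ and $\bar W=\bar Y'\bar Y$. By (7), $u(\bar W)=\bar u$, so $Y(t,\bar W)=\bar Y$. Hence $\bar W$ is feasible, and its objective value is the right-hand side of (8).

For the reverse inequality, take multipliers $\lambda_e$, $e\in E$, with $|\lambda_e|\le1/\nu$. Let $\Lambda_\ell\in\mathbb S^\nu$ have the entry $\lambda_e$ in each position $e\in E_\ell$ and in the transposed position, and zeros elsewhere. Put $\Lambda=\sum_\ell\Lambda_\ell$. All these matrices have absolute row sums at most one, so their eigenvalues lie in $[-1,1]$. In particular, the function

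$$\mathcal L(u)=\sum_\ell\varepsilon^{2\ell}\Big(\operatorname{tr}\big(Y_\ell(I-\Lambda_\ell)Y_\ell'\big)+2\sum_{e\in E_\ell}\lambda_eu_e\Big)-\sigma\phi(t,u)$$

is convex in $u$. Since $\operatorname{tr}(Y_\ell\Lambda_\ell Y_\ell')=2\sum_{e\in E_\ell}\lambda_e(Y_\ell'Y_\ell)_e$, we also have $\mathcal L(\bar u)=\gamma(t)-\sigma f(t)$.

Let $W$ be feasible, and write $u=u(W)$ and $Y=Y(t,W)$. The Schur complement $Z=W-Y'Y$ is positive semi-definite. Using $I-\Lambda\succeq0$ and (7),

$$\operatorname{tr}Z\ \ge\ \Lambda\bullet Z=2\sum_\ell\varepsilon^{2\ell}\sum_{e\in E_\ell}\lambda_e\big(u_e-(Y_\ell'Y_\ell)_e\big).$$

Since $\operatorname{tr}W=\|Y\|^2+\operatorname{tr}Z$, it follows that

$$\operatorname{tr}W-\sigma\phi(t,u)\ \ge\ \mathcal L(u). \tag{9}$$

It remains to choose the multipliers so that $\bar u$ minimizes $\mathcal L$. For $e\in E_\ell$, only the matrices $Y_j$ with $j>\ell$ depend on $u_e$. Thus $\partial_e\mathcal L(\bar u)=0$ is the equation

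$$\lambda_e=\frac{\sigma}{2\varepsilon^{2\ell}}\,\partial_e\phi-\sum_{j>\ell}\varepsilon^{2(j-\ell)}\,\big(\bar Y_j(I-\Lambda_j)\big)\bullet\partial_eY_j. \tag{10}$$

We use (10) to define the multipliers for $\ell=L,L-1,\dots,1$. If those of the later layers are bounded by $1/\nu$, then $\|\bar Y_j(I-\Lambda_j)\|\le2M$ for $j>\ell$. Since $\varepsilon\le1/4$,

$$|\lambda_e|\le\frac{M\varepsilon^2}{2}+\frac{2M^2\varepsilon^2}{1-\varepsilon^2}\le3M^2\varepsilon^2\le\frac1\nu .$$

By induction, all the multipliers satisfy the required bound. The convex function $\mathcal L$ is stationary at $\bar u$, so $\mathcal L(u)\ge\mathcal L(\bar u)$ for all $u$. Together with (9), this proves (8). □

The value in (8) contains $f$, but it is dominated by the unwanted term $\gamma$. We now cancel this term with the dual SDP, which is where the bilinearity enters.

### 3.4. From the SDP to the BMI

**Theorem 7.** *Let $f$ be computed by a layered program of shape $(\mu,\nu)$ with input $t\in\mathbb R^k$. Then there is a BMI with $m=k+1$, of order $2(\mu+\nu)+2k+1$, such that*

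$$T(H)=\{t\in(-1,1)^k\mid f(t)>0\}.$$

*If the program has rational coefficients and an integer bound $M$ is given, then the BMI is rational and can be constructed in time polynomial in $\mu$, $\nu$, $\log M$ and the length of the program.*

**Proof.** Write $Y(t,W)=Y^0(t)+\mathcal A(W)$, where $Y^0$ is affine and $\mathcal A:\mathbb S^\nu\to\mathbb R^{\mu\times\nu}$ is linear and independent of $t$. Let $\mathcal A^*$ be the adjoint of $\mathcal A$. For $P\in\mathbb S^\mu$ and $Q\in\mathbb R^{\mu\times\nu}$, put

$$S(P,Q)=\begin{pmatrix}P&Q\\Q'&I-2\mathcal A^*(Q)\end{pmatrix}.$$

These are exactly the symmetric matrices $S$ that satisfy $(F(t,W)-F(t,0))\bullet S=\operatorname{tr}W$ for all $W$. Hence the dual of (8) with $\sigma=0$ maximizes

$$-F(t,0)\bullet S=-\operatorname{tr}P-2Q\bullet Y^0(t)$$

subject to $S(P,Q)\succeq0$.

Both LMIs are strictly feasible. Indeed, $S(I,0)=I$. Also $\mathcal A(I)=0$, so $F(t,\rho I)\succ0$ for large $\rho$. By strong duality and Proposition 6, the dual value is $\gamma(t)$ for $t\in[-1,1]^k$.

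Define

$$\psi=\delta\,\phi(t,u(W))-\operatorname{tr}W-\operatorname{tr}P-2Q\bullet Y^0(t).$$

The variables $W$ and $(P,Q)$ are uncoupled. Applying Proposition 6 again, now with $\sigma=\delta$, we obtain for $t\in[-1,1]^k$

$$\max\{\psi\mid F\succeq0,\ S\succeq0\}=-\big(\gamma(t)-\delta f(t)\big)+\gamma(t)=\delta f(t). \tag{11}$$

By strict feasibility, the supremum subject to $F\succ0$ and $S\succ0$ has the same value. Therefore the inequality

$$\operatorname{diag}\big(F(t,W),\ S(P,Q),\ \psi,\ 1-t_1,\ 1+t_1,\ \dots,\ 1-t_k,\ 1+t_k\big)\succ0 \tag{12}$$

has a solution $(W,P,Q)$ if and only if $t\in(-1,1)^k$ and $f(t)>0$. The matrix in (12) has the stated order and satisfies the hypotheses of Lemma 1, with $\xi=(W,P,Q)$.

The construction is explicit, and the powers of $\varepsilon$ that it uses have $O(L\log(M\nu))$ bits. This gives the last claim. □

Lemma 5 and Behrend's bound now give the following.

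**Corollary 8.** *Let $f\in\mathbb R[t_1,\dots,t_k]$ be computed by a straight-line program with $G\ge2$ multiplications. Then $\{t\in(-1,1)^k\mid f(t)>0\}$ is the parameter set of a BMI of order $12r+2k+1$, for any $r\ge2$ with $r|B_r|\ge G$. One can take $r\le\sqrt G\,e^{O(\sqrt{\log G})}$.*

For $k=1$, the system (12) is very close to an LMI. Its only nonlinear term is the product of $t$ with one linear form in $Q$, and this product occurs in a single scalar inequality.

### 3.5. The number of intervals

**Theorem 9.** *There is a constant $c$ such that, for all sufficiently large $p$,*

$$2^{\,p^2e^{-c\sqrt{\log p}}}\ \le\ \beta(p)\ \le\ 2\cdot3^{\,p(p+1)}.$$

*The lower bound is achieved by BMIs with rational data of total length polynomial in $p$.*

**Proof.** The upper bound is contained in Proposition 3. For the lower bound, let $r=\lfloor(p-3)/12\rfloor$ and $G=r|B_r|$. Consider the straight-line program

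$$z_0=t,\qquad v_g=z_{g-1}\cdot z_{g-1},\qquad z_g=2v_g-1,$$

with output $f=-z_G$. For $t=\cos\theta$ we have $z_G=\cos(2^G\theta)$. Hence $f$ is positive on exactly $2^{G-1}$ disjoint open subintervals of $(-1,1)$.

By Corollary 8, their union is the parameter set of a BMI of order $12r+3\le p$, which we pad to order $p$. Moreover $G\ge r^2e^{-c_0\sqrt{\log r}}$, which gives the stated estimate. Since $|z_g|\le1$ on $[-1,1]$, the layered program has the bound $M=4$. The claim about the data follows from Theorem 7. □

**Remark 10.** The same construction applies to LMIs, by taking $k=0$. Square the number $1/2$ a total of $G$ times, so that $f=2^{-2^G}$. The resulting LMI $H(x)\succeq I$ is feasible, and its data have polynomial length. By (11) and the proof of Lemma 1, every solution satisfies $x_1\ge2^{2^G}$. Thus the solutions of an LMI of order $p$ may need $2^{p^{2-o(1)}}$ bits. Khachiyan's chain of $2\times2$ blocks gives $2^{\Theta(p)}$ bits. The upper bound of Porkolab and Khachiyan [16] on the logarithm of the norm of a smallest solution is $p^{O(p^2)}$ times the input length.

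### 3.6. Prescribing the intervals

The intervals in Theorem 9 have very special endpoints. For arbitrary endpoints we can determine the order of $p$ up to a constant factor. The upper bound adapts the evaluation scheme of Paterson and Stockmeyer [14].

**Theorem 11.** *Every union of $K\ge1$ pairwise disjoint bounded open intervals equals $T(H)$ for a BMI with $m=2$ and*

$$p\le38(2K)^{1/4}+45.$$

*For almost every choice of endpoints $a_1<b_1<\dots<a_K<b_K$, every such BMI satisfies $p(p+1)/2\ge\sqrt K$.*

**Proof.** An affine substitution in $t$ preserves the form (2), so we may assume that the intervals $(a_i,b_i)$ lie in $(-1,1)$. Their union is the set where

$$f(t)=-\prod_{i=1}^K(t-a_i)(t-b_i)$$

is positive. Let $q=\lfloor(2K)^{1/4}\rfloor+1$, so that $\deg f<q^4$.

We build a layered program in which each layer has its own rows and columns, so that (5) holds. A layer containing the block $[\,U\ \ V\,]$, where $U$ is $\alpha\times\alpha_1$ and $V$ is $\alpha\times\alpha_2$, produces all the entries of $U'V$. It adds $\alpha+\alpha_1+\alpha_2$ to $\mu+\nu$. The program has three stages.

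1. Compute $t^{iq^s}$ for $0\le i\le q$ and $0\le s\le3$. This takes at most $4q$ scalar multiplications, and adds at most $12q$.
2. Compute the $q\times q$ matrices with entries $A_{ij}=t^{i+qj}$ and $B_{ij}=t^{q^2(i+qj)}$, where $0\le i,j<q$. Each is an outer product of vectors from the first stage, so this adds $2(2q+1)$.
3. Group the monomials of $f$ to write $f=\sum_{i,j}B_{ij}C_{ij}$, where each $C_{ij}$ is a linear combination of the entries of $A$. Compute $B'C$ and output its trace. This adds $3q$.

Thus $\mu+\nu\le19q+2$, and Theorem 7 gives $p\le38q+7$.

For the converse, fix $p$ with $N^2<K$. Suppose that $T(H)=\bigcup_i(a_i,b_i)$ with $a_1<b_1<\dots<b_K$. By Lemma 2, after adding zero matrices if necessary, there is a BMI with $n=N$ whose parameter set has closure $\bigcup_i[a_i,b_i]$. The data of this BMI form a point of $\mathbb R^{2N^2}$, and they determine the endpoints. By quantifier elimination, this dependence is a semialgebraic map on a subset of $\mathbb R^{2N^2}$. Its image has dimension at most $2N^2<2K$, and therefore has measure zero in $\mathbb R^{2K}$. Only finitely many $p$ satisfy $N^2<K$, which completes the proof. □

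### 3.7. The cost of the search

We finally turn to running times. Chebyshev polynomials have been used before to encode satisfiability in one real variable [15]; the point below is the order of the resulting BMI.

**Theorem 12.** *Consider BMIs with rational data of total length $s$.*

*(i) For $m=2$, feasibility can be decided deterministically in time $2^{O(p^2)}s^{O(1)}$. For arbitrary $m$, it can be decided in the same time by a randomized algorithm that never accepts an infeasible BMI and accepts a feasible one with probability at least $2/3$.*

*(ii) For $m=2$, the problem is NP-hard. Assuming the ETH, there is no $\eta>0$ for which it can be decided deterministically in time $2^{O(p^{2-\eta})}s^{O(1)}$.*

**Proof.** (i) Whether a point is a valid choice of $y^*$ in Lemma 2 is guaranteed by the nonvanishing of a nonzero homogeneous polynomial of degree at most $N$. For $m=2$, one of the points $(1,0),\dots,(1,N)$ is therefore valid, and we select the one of largest rank. For general $m$, a random point of $[6N]^m$ is valid with probability at least $5/6$ [19]. In that case we then treat the variables $y$ in the same way, using a random $x$.

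Deleting variables cannot create a solution, and valid choices preserve feasibility. The reduced BMI is feasible if and only if the quartic $\|H(x,y)-I-RR'\|^2$ has a real zero. This quartic has $O(p^2)$ variables, so Renegar's algorithm applies.

(ii) Take a 3-SAT formula with $v$ variables and $c$ clauses, and let $d$ be the least integer with $4^d>20c$. Let $\tau$ be the $d$-fold iterate of $z\mapsto2z^2-1$. It is an even polynomial, and $\tau(\cos\theta)=\cos(2^d\theta)$. Set

$$z_1=t,\qquad z_{i+1}=\tau(z_i)\quad(1\le i<v).$$

Associate $z_i$ with the $i$th variable and $-z_i$ with its negation. To a clause whose literals are associated with $w_1,w_2,w_3$, assign the penalty $(1-w_1)(1-w_2)(1-w_3)$. Let $f(t)$ be one minus the sum of the penalties. For $t\in[-1,1]$, every $z_i$ lies in $[-1,1]$ and every penalty is nonnegative.

Suppose that $f(t)>0$ for some $t\in(-1,1)$. Every penalty is then less than one, so every clause has a literal with $w>0$. Declaring the $i$th variable true when $z_i>0$ satisfies the formula.

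Conversely, let $\alpha\in\{-1,1\}^v$ be a satisfying assignment. Define, backwards,

$$z_v=\alpha_v,\qquad z_i=\alpha_i\cos\big(2^{-d}\arccos z_{i+1}\big).$$

Then $\tau(z_i)=z_{i+1}$ and $1-\alpha_iz_i\le\pi^2 4^{-d}/2<5\cdot4^{-d}$. Each clause has a true literal, and its other two factors are at most 2. Its penalty is therefore at most $20\cdot4^{-d}<1/c$. Thus $f(z_1)>0$, and by continuity $f$ is positive somewhere in $(-1,1)$.

The polynomial $f$ is computed with $G\le vd+2c$ multiplications, and the layered program of Lemma 5 has the bound $M=8$. Theorem 7 produces in polynomial time a BMI with $m=2$ that is feasible exactly when the formula is satisfiable. This proves NP-hardness. By Corollary 8, its order is at most $(v+c)^{1/2+o(1)}$. An algorithm of the kind described in (ii) would therefore decide 3-SAT in time $2^{o(v+c)}$. □

## 4. Concluding remarks

We have shown that restricting a BMI to one scalar parameter does not lower the exponent of $p$ in its worst-case number of components. Under the ETH, the same is true of the time needed to solve it. By Proposition 3, such numbers of components require large dense blocks. These are worst-case statements: by (11), our examples are feasible only with a very small margin, and they say nothing about typical data.

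We have determined the exponent in $\log\beta(p)=p^{2-o(1)}$, but not whether $\log\beta(p)=\Theta(p^2)$. Layered programs cannot settle this. From each layer that produces a nonzero result, choose a row $h$ and a pair $(i,j)\in E_\ell$ with $(h,i),(h,j)\in D_\ell$. By (5), these triples define a tripartite graph in which every edge lies in exactly one triangle. The theorem of Ruzsa and Szemerédi [18] then allows only $o((\mu+\nu)^2)$ such layers, and each layer at most doubles the degree. Closing the gap will need either a different construction, or an upper bound that uses convexity more strongly than Proposition 3 does. Such a bound would also be of interest for parametric SDPs, whose dependence on the parameter is studied in [9].
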